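\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{MyThe}{Theorem}
\newcommand{\Gm}{\bar{G}_{mst}}
\newcommand{\Gs}{\bar{G}_{st}}

\begin{document}
\begin{frontmatter}
\title{$\Gm$: A Short Proof of Its Unbiasedness and of the Decay of Its Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen gave a condition for the stratified gradient statistic $\Gm$ to be unbiased, and a condition for the variance left in its memory to decay like $p^{2t}$. We derive both theorems, in a few lines each, from the weight that $\Gm$ puts on a single sample. The second theorem is worded as if the total variance decayed at this rate. That reading is false, and we determine exactly when its conclusion holds.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Stochastic gradient methods train a model along noisy estimates of its gradient. Two standard ways to lower the noise are to reuse earlier gradients, as momentum methods do \cite{Qian1999,Kingma2015}, and to sample each stratum of the data separately \cite{Zhao2014}. Chen's statistic $\Gm$ \cite{Chen2021} combines them by keeping one running average for each class.

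There are two theorems in \cite{Chen2021}. The first gives a condition for unbiasedness. The second gives the decay rate $p^{2t}$, where $p$ is the largest weight on the memory, when the class means stay fixed. It is reached through a variance lemma, a corollary proved by induction, and a separate treatment of zero means. The induction starts by taking variances on both sides of an inequality between random variables, which is not a valid step. The sequel \cite{Chen2022} keeps this chain of statements and adds a further lemma.

The second theorem also needs interpretation. Its statement names the variance of $\Gm$, whereas its proof concludes only that the variance ``remaining in the memory'' decays. The claim about the total variance is false (Section~\ref{sec:examples}), so we do not prove it. We prove the claim about the memory, together with the full variance inequality behind it, with the same constants.

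Our proof writes down the weight of each sample in $\Gm$. Unbiasedness follows by putting the means in place of the samples, and decay follows by squaring the weights. No result of \cite{Chen2021} is used, and no closed variance formula, induction on variances or case distinction is needed. The device is classical for moving averages \cite{Roberts1959}; the contribution here is to see that it replaces the whole chain. The proof ends with Theorem~\ref{the:decay}. What follows it settles the behaviour of the total variance.

\section{$\Gm$ Statistics}
Let the objective $J=\frac1N\sum_{i=1}^N J_i$ be an average over data in $C$ classes, and let $w_j>0$ be the fraction of the data in class $j$. At iteration $k$, a random sample from class $j$ gives a gradient $g_j^k$ at the parameter $W^k$. Write $E_j^k=E(g_j^k)$ and $V_j^k=V(g_j^k)<\infty$ for its mean and variance. All formulas concern one coordinate of the gradient.

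Given nonrandom coefficients $p_j^k,q_j^k$, the memory of class $j$ is
\begin{equation}\label{eq:rec}
G_j^1=g_j^1,\qquad G_j^k=p_j^kG_j^{k-1}+q_j^kg_j^k\quad(k\ge2).
\end{equation}
The statistic, its memoryless counterpart and the population mean are
\[
\Gm^k=\sum_{j=1}^Cw_jG_j^k,\qquad
\Gs^k=\sum_{j=1}^Cw_jg_j^k,\qquad
\bar G^k=\sum_{j=1}^Cw_jE_j^k.
\]
Put $q_j^1=1$. In \eqref{eq:rec}, the sample $g_j^i$ enters with the factor $q_j^i$, and each later iteration $l$ multiplies it by $p_j^l$. Hence, whatever the values of the inputs $g_j^i$,
\begin{equation}\label{eq:weights}
\Gm^k=\sum_{j=1}^C\sum_{i=1}^k a_{j,i}^k\,g_j^i,
\qquad a_{j,i}^k=w_j\,q_j^i\,p_j^{i+1}\cdots p_j^k,
\end{equation}
where an empty product is $1$.

\subsection{The condition on $p,q$ for unbiasedness}
The following is Theorem~1 of \cite{Chen2021}. We have cleared the denominators in its hypothesis $p_j^k/(1-q_j^k)=E_j^k/E_j^{k-1}$, so zero means are allowed. No independence is assumed.

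\begin{MyThe}\label{the:unbiased}
If $p_j^kE_j^{k-1}=(1-q_j^k)E_j^k$ for all $j$ and all $k\ge2$, then $E(\Gm^k)=\bar G^k$ for all $k\ge1$.
\end{MyThe}

\begin{proof}
The hypothesis reads $E_j^k=p_j^kE_j^{k-1}+q_j^kE_j^k$. Thus \eqref{eq:rec} holds with $E_j^k$ in place of both $g_j^k$ and $G_j^k$. So does its consequence \eqref{eq:weights}, which gives $\bar G^k=\sum_{j,i}a_{j,i}^kE_j^i=E(\Gm^k)$.
\end{proof}

\subsection{Variance of $\Gm^k$}
From now on the $g_j^k$ are pairwise uncorrelated. This includes the model of independent sampled gradients that is implicit in the variance computations of \cite{Chen2021}. Section~\ref{sec:mssg} checks the assumption when $W^k$ depends on earlier samples. By \eqref{eq:weights},
\begin{equation}\label{eq:var}
V(\Gm^k)=\sum_{j=1}^C\sum_{i=1}^k(a_{j,i}^k)^2V_j^i,
\qquad V(\Gs^k)=\sum_{j=1}^Cw_j^2V_j^k.
\end{equation}

When $E_j^k=E_j^{k-1}$, the means cancel from the coefficients prescribed in \cite{Chen2021} (for zero means, by the convention $0/0=1$ adopted there). The coefficients are then
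\begin{equation}\label{eq:pq}
p_j^k=\frac{V_j^k}{A_j^{k-1}+V_j^k},\qquad
q_j^k=\frac{A_j^{k-1}}{A_j^{k-1}+V_j^k}\qquad(k\ge2).
\end{equation}
Here $A_j^{k-1}$ is the variance at the previous iteration, which \cite{Chen2021} describes in two inequivalent ways:
\begin{itemize}
\item[(P)] the variance of the class population, $A_j^{k-1}=V_j^{k-1}$;
\item[(M)] the variance of the memory, $A_j^{k-1}=V(G_j^{k-1})$.
\end{itemize}
We treat both at once. As in \cite{Chen2021}, the variances in \eqref{eq:pq} are taken to be nonzero, so $0<p_j^k,q_j^k<1$ for $k\ge2$. Let $p$ and $q$ be the suprema of these $p_j^k$ and $q_j^k$. Each is less than $1$ whenever it is attained. In \cite{Chen2021} both are defined as maxima, and in a finite run both are attained.

\subsection{Design effect of $\Gm^k$}
What is left of the memory of iteration $k$ after $t$ further iterations is
\[
M^{k,t}=\sum_{j=1}^Cw_j\,p_j^{k+1}\cdots p_j^{k+t}\,G_j^k
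=\sum_{j=1}^C\sum_{i=1}^k a_{j,i}^{k+t}g_j^i.
\]
Inequality \eqref{eq:memory} below is Theorem~2 of \cite{Chen2021}, in the form that its proof concludes. Inequality \eqref{eq:total} is Corollary~1(2) there, for the variance of $\Gm$ under \eqref{eq:pq}.

\begin{MyThe}\label{the:decay}
Let $E_j^k=E_j^{k-1}$ for all $j$ and all $k\ge2$, and let the coefficients be given by \eqref{eq:pq}. Then, for all $k\ge1$ and $t\ge0$,
\begin{align}
V(M^{k,t})&\le p^{2t}\,V(\Gm^k),\label{eq:memory}\\
V(\Gm^{k+t})&\le p^{2t}\,V(\Gm^k)+\sum_{s=1}^tp^{2(t-s)}q^2\,V(\Gs^{k+s}).\label{eq:total}
\end{align}
\end{MyThe}

\begin{proof}
The weights in \eqref{eq:weights} are positive, and counting their factors gives
\[
a_{j,i}^{k+t}\le p^t\,a_{j,i}^k\quad(i\le k),\qquad
a_{j,k+s}^{k+t}\le p^{t-s}q\,w_j\quad(1\le s\le t).
\]
Square each inequality, multiply it by the variance of its sample, and add, using \eqref{eq:var}. The first family gives \eqref{eq:memory}, and the two families together give \eqref{eq:total}.
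\end{proof}

This completes the proof of both theorems. The sum in \eqref{eq:total} is the noise of the new samples. The next result shows that it cannot be dropped.

\begin{MyThe}\label{the:total}
Assume the hypotheses of Theorem~\ref{the:decay}.
\begin{enumerate}
\item[(1)] Under (P) or (M), for all $k\ge2$,
\[
(1-p)^2\,V(\Gs^k)\le V(\Gm^k)\le\sum_{j=1}^Cw_j^2q_j^kV_j^k<V(\Gs^k).
\]
So, when $p<1$, we have $V(\Gm^k)=O(p^{2k})$ if and only if $V(\Gs^k)=O(p^{2k})$.
\item[(2)] Under (M), $V(\Gm^{k+t})\le p^t\,V(\Gm^k)$ for all $k\ge1$ and $t\ge0$.
\end{enumerate}
\end{MyThe}

\begin{proof}
Let $U_j^k=V(G_j^k)$. Since the samples are uncorrelated,
\begin{equation}\label{eq:step}
V(\Gm^k)=\sum_jw_j^2U_j^k,\qquad U_j^k=(p_j^k)^2U_j^{k-1}+(q_j^k)^2V_j^k.
\end{equation}
The lower bound in (1) follows from $q_j^k=1-p_j^k\ge1-p$. Next, \eqref{eq:pq} gives
\begin{equation}\label{eq:balance}
(p_j^k)^2A_j^{k-1}+(q_j^k)^2V_j^k=p_j^kA_j^{k-1}=q_j^kV_j^k.
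\end{equation}
Hence $U_j^{k-1}\le A_j^{k-1}$ implies $U_j^k\le q_j^kV_j^k<V_j^k$. Under (M) the premise is an equality. Under (P) it holds for $k=2$, and the conclusion for $k$ gives the premise for $k+1$. This proves (1). Under (M), equations \eqref{eq:step} and \eqref{eq:balance} give $U_j^k=p_j^kU_j^{k-1}\le p\,U_j^{k-1}$, which proves (2).
\end{proof}

The sum in part (1) is the closed formula denoted $V_{sp}$ in \cite{Chen2021}. It equals the variance under (M), but is only an upper bound under (P). By part (1), it obeys the same criterion for decay.

\section{Application to the MSSG algorithm}\label{sec:mssg}
During training, $W^k$ is a function of the earlier draws. Let $m_j(W)$ be the exact mean gradient of class $j$ at $W$, and suppose that the draws are independent and uniform within their classes. The residual $r_j^k=g_j^k-m_j(W^k)$ has conditional mean zero, given all earlier draws and the current draws of the other classes. The residuals therefore have mean zero and are pairwise uncorrelated.

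This has two consequences. First, if each $m_j(W^k)$ equals a fixed constant along the run, then the $g_j^k$ themselves are pairwise uncorrelated, as we assumed. Second, Theorem~\ref{the:decay} applies along any run to a memory that is fed with $r_j^k$, or with $-r_j^k$, and uses their variances in \eqref{eq:pq}. This is the centred memory of the MSSG algorithm of \cite{Chen2021}, with exact moments. The implemented algorithm estimates the moments from mini-batches, which makes its coefficients random. The theorems of \cite{Chen2021} and those above do not cover that case.

\section{Examples}\label{sec:examples}
Both examples are computed exactly from \eqref{eq:step}. They have two classes with $w_1=w_2=\frac12$, independent draws, and $E_j^k=1$ throughout.

\subsection{Constant variance}
Let each class consist of the two points $x=0$ and $x=2$, with loss $xW$. The gradient does not depend on $W$, and $V_j^k=1$.

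Under (P) all the coefficients in \eqref{eq:pq} are $\frac12$. Thus \eqref{eq:memory} and \eqref{eq:total} are equalities, and Theorem~\ref{the:decay} is sharp. However,
\[
V(\Gm^k)=\tfrac16+\tfrac13\,4^{1-k}
\]
does not tend to zero, and $V_{sp}=\frac14$ for all $k\ge2$.

Under (M) we get $p_j^k=(k-1)/k$ and $V(\Gm^k)=1/(2k)$. In particular, equal means alone do not force $p<1$ over an infinite run.

\subsection{Decreasing variance}
Let $g_j^k=1\pm\sigma_k$ with equal probabilities, where $\sigma_1^2=1$ and $\sigma_k^2=2^{2-k}$ for $k\ge2$. These are the gradients of the losses $W\pm W^2/2$ at the prescribed parameters $W^k=\sigma_k$. Under (M) we get $U_j^k=2^{1-k}$ and $p_j^k=\frac12$. So $p=\frac12$ and
\[
V(\Gm^{k+t})=p^t\,V(\Gm^k).
\]
Thus Theorem~\ref{the:total}(2) is sharp, and the total variance need not be $O(p^{2t})$ under (M) either.

\section{Related work}
The geometric moving average of Roberts \cite{Roberts1959} has the update \eqref{eq:rec} with one class and constant coefficients satisfying $p+q=1$. Computing its variance as a sum of squared weights is standard, and \eqref{eq:weights} and \eqref{eq:var} are the same computation with variable coefficients.

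In Adam \cite{Kingma2015}, the parameters $\beta$ and $1-\beta$ of a moving average correspond to $p$ and $q$, and the bias correction is derived from the expansion into weights. Balles and Hennig \cite{Balles2018} use that expansion for the variance of averaged gradients. Le Roux \cite{LeRoux2019} chooses time-varying weights to obtain a prescribed variance.

Under (M), the rule \eqref{eq:pq} is classical inverse-variance weighting \cite{Cochran1954}. The coefficient $q_j^k$ is the scalar Kalman gain, and $U_j^k=p_j^kU_j^{k-1}$ is the corresponding variance update \cite{Kalman1960}. Vuckovic \cite{Vuckovic2018} and Yao et al.\ \cite{Yao2026} apply such filters to stochastic gradients.

The MSTGD method \cite{Chen2022} uses the same statistic as \cite{Chen2021}. Theorem~2 of \cite{Chen2022} asserts that equal means give a bound on the total variance of the form $\gamma^{2(k-k_0)}$ times a constant, with $\gamma<1$. The first example of Section~\ref{sec:examples} contradicts this under both (P) and (M). Theorem~\ref{the:total}(2) recovers the bound, with $\gamma=\sqrt p$, under (M) and the additional hypothesis $p<1$.

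\end{document}
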